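# Nonlinear Conjugate Gradient and L-BFGS Iterates Can Diverge on Smooth Convex Functions under Exact Wolfe Line Searches

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, it is shown that the iterates of the classical nonlinear conjugate gradient methods need not converge on convex problems. For every sufficient decrease constant δ < 1/2, we construct a convex $C^\infty$ function on $\mathbb R^5$ with Lipschitz gradient and bounded level sets. From a suitable starting point, with exact line searches and no periodic restarts, the Fletcher–Reeves (FR), Polak–Ribière–Polyak (PRP), Hestenes–Stiefel (HS), Liu–Storey (LS) and three-term PRP methods all generate the same sequence. Every step satisfies the strong Wolfe conditions and the function values tend to the minimum, yet the cluster points fill a segment. In dimension $2m+3$, the same holds for L-BFGS with memory $m$. If the level sets may be unbounded, the iterates can tend to infinity although minimizers exist. The bound on δ is sharp for the FR method, whose iterates converge on every continuously differentiable convex function with a minimizer when the exact steps satisfy the Wolfe conditions with δ = 1/2.

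## 1. Introduction

Conjugate gradient methods and limited-memory quasi-Newton methods are the standard tools for the large-scale problem

$$\min\{f(x):x\in\mathbb R^n\},\tag{1}$$

where $f$ has a continuous gradient. Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. A conjugate gradient method has the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}.\tag{2}$$

The FR [1], PRP [2,3], HS [4], LS [5] and Dai–Yuan (DY) [6] parameters are

$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\quad \beta_k^{PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2},\quad \beta_k^{HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\quad \beta_k^{LS}=-\frac{g_k^Ty_{k-1}}{d_{k-1}^Tg_{k-1}},\quad \beta_k^{DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}}.\tag{3}$$

The steplength is usually required to satisfy the Wolfe conditions

$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k,\qquad 0<\delta\le\sigma<1.\tag{4}$$

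An exact line search gives $g_{k+1}^Td_k=0$, so it satisfies the second condition for every σ, even in its strong form. On a strictly convex quadratic it satisfies the first condition precisely when δ ≤ 1/2. In practice δ < 1/2 is used.

Most of the convergence theory concerns the gradients. Al-Baali [7] proved $\liminf\|g_k\|=0$ for the FR method with a strong Wolfe search. Powell [8] showed that this can fail for the PRP method on a nonconvex function. Nonconvex examples for BFGS-type methods are given in [9,10]. Gilbert and Nocedal [11] recovered convergence with the PRP+ parameter $\max\{\beta_k^{PRP},0\}$, and Hager and Zhang [12] did so with a modified HS formula.

Zhang, Zhou and Li [13] introduced the three-term direction

$$d_k=-g_k+\frac{(g_k^Ty_{k-1})d_{k-1}-(g_k^Td_{k-1})y_{k-1}}{D_k}\tag{5}$$

with $D_k=\|g_{k-1}\|^2$, called the MPRP method. Zheng and Shi [14] attributed its difficulties under (4) to the lack of a trust region property. Their ZPRP method uses

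$$D_k=\max\{\mu\|d_{k-1}\|\|y_{k-1}\|,\ \|g_{k-1}\|^2\},\qquad \mu>0.\tag{6}$$

This gives $\|d_k\|\le(1+2/\mu)\|g_k\|$, and $g_k\to0$ under the standard assumptions. The price is that a fixed μ can interfere with the conjugate gradient process on ill-conditioned quadratics.

One might expect no safeguard to be needed when $f$ is convex. Indeed, with bounded level sets, $\liminf\|g_k\|=0$ then implies that the function values of a descent method tend to the minimum. The remaining question is whether the iterates converge to a solution. They do for the gradient method with Armijo backtracking [15] and for Nesterov's method [16,17]. On analytic functions, bounded iterates of Wolfe methods with an angle condition converge [18]. The closest negative result is that of Bolte and Pauwels [19]. They found planar convex functions, of any prescribed finite smoothness, on which steepest descent with exact line search does not converge. Their result imposes no sufficient decrease condition and does not concern conjugate gradient methods.

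We answer the question negatively for every δ < 1/2, with exact line searches that satisfy (4).

- One convex $C^\infty$ function on $\mathbb R^5$ defeats all the formulas (3) and the PRP+, Hager–Zhang and MPRP methods. For FR, three variables suffice. For L-BFGS [20] with memory $m$, $2m+3$ variables suffice.
- The failure is shared by every direction rule that uses only the last $m$ steps and the corresponding gradients, and that reduces to linear conjugate gradients on all strictly convex quadratics.
- The ZPRP method also fails if μ is replaced by any function of $\|g_k\|$ that tends to zero with $\|g_k\|$.
- With enough additional variables, the cluster set can be any compact connected set. Without bounded level sets, the iterates can tend to infinity.

Periodic restarts, upper bounds on $\alpha_k$, and safeguards with a fixed threshold, such as (6) with constant μ, are not covered.

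The paper proceeds as follows. Section 2 constructs a spiral that transports the FR iterates over a prescribed distance. Section 3 joins infinitely many spirals into one smooth convex function. Section 4 extends the result to the other methods. Section 5 proves convergence for δ = 1/2.

## 2. A Spiral and Its Properties

Fix $0<\delta<1/2$. Put $p_k=-d_k/\|g_k\|^2$ and $\tau_k=\alpha_k\|g_k\|^2$. The FR method with exact line searches becomes

$$p_k=p_{k-1}+\frac{g_k}{\|g_k\|^2},\qquad g_k^Tp_{k-1}=0,\qquad x_{k+1}=x_k-\tau_kp_k,\quad\tau_k>0,\tag{7}$$

with $p_{-1}=0$. Since $g_k^Tp_k=1$, the first condition in (4) reads $f(x_k)-f(x_{k+1})\ge\delta\tau_k$.

Powell [21] observed that the FR method can keep taking short steps almost orthogonal to the gradient. We design such a motion in the plane so that its steps gain slightly less than $\tau_k/2$. A negligible slope in a further variable will then move the iterates a long way.

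Identify the plane with $\mathbb C$, with inner product $\langle a,b\rangle=\operatorname{Re}(\bar ab)$. Fix $0<\varepsilon\le10^{-5}$ with $1/2-5\varepsilon>\delta$. For $k\ge1$, define $S_k$, $\vartheta_k\in(0,\pi/2)$ and unit vectors $e_k$ by

$$S_0=\tfrac14,\qquad S_k=S_{k-1}+k^{2\varepsilon},\qquad \sin\vartheta_k=\frac{k^\varepsilon}{\sqrt{S_k}},\qquad e_1=\mathrm i,\qquad e_{k+1}=e^{\mathrm i\vartheta_k}e_k.$$

The vectors $P_k=-\mathrm i\sqrt{S_k}\,e_{k+1}$ satisfy

$$P_0=\tfrac12,\qquad P_k=P_{k-1}+k^\varepsilon e_k,\qquad\langle e_k,P_{k-1}\rangle=0,\qquad|P_k|^2=S_k.\tag{8}$$

The vertices of the spiral are

$$z_k=h_k(1+\mathrm ia_k)e_k,\qquad h_k=S_{k-1}^{-1/2+2\varepsilon},\qquad a_k=\frac{(\cos\vartheta_k)^{1-4\varepsilon}-\cos\vartheta_k}{\sin\vartheta_k}.\tag{9}$$

We also write $\Lambda_N=N^{-\varepsilon}h_{N+1}\le1$.

**Lemma 1.** *For all $k,N\ge1$, the following hold.*

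*(a) $\frac4{5k}\le\sin^2\vartheta_k\le\frac6{5k}$, $\ \vartheta_k\le2/\sqrt k$, and $0\le a_k\le5\varepsilon/\sqrt k$.*

*(b) $h_k-h_{k+1}\ge(\frac12-2\varepsilon)h_k\sin^2\vartheta_k$.*

*(c) $z_{k+1}=z_k-t_kP_k$, where $1-4\varepsilon\le t_k/(k^{-\varepsilon}h_k\sin^2\vartheta_k)\le1+5\varepsilon$.*

*(d) $\Lambda_N^2S_N\ge N^{2\varepsilon}$ and $\sum_{k=1}^Nt_kS_k\ge\frac12\Lambda_NS_N$.*

**Proof of Lemma 1.** We have $\frac56k^{1+2\varepsilon}\le S_k\le\frac54k^{1+2\varepsilon}$, which gives the bounds on $\vartheta_k$. By concavity,

$$t\le t^{1-4\varepsilon}\le t+4\varepsilon(1-t)\qquad(0\le t\le1).$$

Take $t=\cos\vartheta_k$. This gives $0\le a_k\le4\varepsilon\sin\vartheta_k$, and (a) follows. Since $h_{k+1}/h_k=(\cos\vartheta_k)^{1-4\varepsilon}$ and $1-\cos\vartheta_k\ge\frac12\sin^2\vartheta_k$, it also gives (b).

By (9), $\langle z_k,e_{k+1}\rangle=h_{k+1}=\langle z_{k+1},e_{k+1}\rangle$. Computing the other component yields

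$$z_{k+1}-z_k=(h_k\sin\vartheta_k-h_ka_k\cos\vartheta_k+h_{k+1}a_{k+1})\,\mathrm ie_{k+1}.$$

Here $a_{k+1}\le4\varepsilon\sin\vartheta_{k+1}\le5\varepsilon\sin\vartheta_k$ and $\mathrm ie_{k+1}=-k^{-\varepsilon}\sin\vartheta_k\,P_k$. This proves (c).

Finally, $\Lambda_N^2S_N=N^{-2\varepsilon}S_N^{4\varepsilon}\ge N^{2\varepsilon}$. For $k\le N$, (c) gives $t_kS_k\ge(1-4\varepsilon)k^\varepsilon h_k\ge(1-4\varepsilon)\Lambda_Nk^{2\varepsilon}$. Summing and using $S_N-\frac14\ge\frac45S_N$ proves (d). ☐

Next we attach gradients and function values to the vertices. Let $N\ge1$ and $\eta\in\mathbb R^q$ satisfy

$$\|\eta\|^2S_N\le\varepsilon/10.\tag{10}$$

Put $A_k=1+\|\eta\|^2S_k$, $F_{N+1}=0$ and $z^\circ=z_{N+1}-h_{N+1}e_{N+1}$. For $1\le k\le N$, put

$$\gamma_k=A_{k-1}k^{-\varepsilon},\qquad G_k=\gamma_ke_k-\|\eta\|^2P_{k-1},\qquad F_k=F_{k+1}+\gamma_k(h_k-h_{k+1}).$$

The following lemma shows that these data are strictly compatible with convexity.

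**Lemma 2.** *Suppose that (10) holds and $1\le k\le N$. Then*

*(a) $F_k+\langle G_k,z_j-z_k\rangle<F_j$ for $1\le j\le N+1$, $j\ne k$;*

*(b) $F_k+\langle G_k,z^\circ-z_k\rangle\le-\Lambda_N/2$;*

*(c) $F_k-F_{k+1}>\delta A_kt_k$.*

**Proof of Lemma 2.** We can write $G_k=\gamma_k(1+\mathrm ib_k)e_k$, where

$$0\le b_k\le\|\eta\|^2S_k\sin\vartheta_k\le\varepsilon/\sqrt k.$$

Also, $\log(A_k/A_{k-1})\le\|\eta\|^2S_k\sin^2\vartheta_k\le0.12\,\varepsilon/k$. Together with Lemma 1, this gives

$$\log\frac{\gamma_k}{\gamma_{k+1}}\ge\frac{\varepsilon}{3k}\quad(k<N),\qquad\log\frac{h_k}{h_{k+1}}\ge\frac1{5k}.\tag{11}$$

For (a), let $l=\min\{j,k\}$, $l'=\max\{j,k\}$ and

$$B=F_j-F_k-\gamma_k(h_j-h_k)=\sum_{i=l}^{l'-1}|\gamma_i-\gamma_k|(h_i-h_{i+1}).$$

Since $\gamma_i$ and $h_i$ decrease, $B\ge0$ and

$$B\ge|\gamma_r-\gamma_k|\,|h_r-h_j|\qquad(l<r<l').\tag{12}$$

Write $e_j=e^{\mathrm i\Theta}e_k$ with $|\Theta|=\vartheta_l+\dots+\vartheta_{l'-1}$. Then

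$$\langle G_k,z_j\rangle=\gamma_kh_j\big[(1+a_jb_k)\cos\Theta-(a_j-b_k)\sin\Theta\big],\qquad\langle G_k,z_k\rangle\ge\gamma_kh_k.$$

Use $1-\cos\Theta=2\sin^2(\Theta/2)$ and $|(a_j-b_k)\sin\Theta|\le(a_j-b_k)^2+\sin^2(\Theta/2)$. Since $(a_j-b_k)^2+a_jb_k\le a_j^2+b_k^2\le26\varepsilon^2/l$, we obtain

$$\frac{F_j-F_k-\langle G_k,z_j-z_k\rangle}{\gamma_kh_j}\ge\frac B{\gamma_kh_j}+\sin^2\frac\Theta2-\frac{26\varepsilon^2}l.\tag{13}$$

If $l'-l\le\sqrt l$, then $\vartheta_l\le|\Theta|\le2$. Hence $\sin^2(\Theta/2)\ge\frac14\sin^2\vartheta_l\ge1/(5l)$, and (13) is positive.

If $l'-l>\sqrt l$, let $u=\lfloor(\lfloor\sqrt l\rfloor+1)/2\rfloor$ and $r=l+u$. Then $u\ge\sqrt l/3$, $r+u\le l'$ and $r+u-1\le2l$. So the sum of $1/i$ over each of the ranges $l\le i<r$ and $r\le i<l'$ is at least $1/(6\sqrt l)$. By (11), (12) and $|e^t-1|\ge\frac12\min\{|t|,1\}$,

$$\frac B{\gamma_kh_j}\ge\frac{\varepsilon}{36\sqrt l}\cdot\frac1{60\sqrt l}>\frac{26\varepsilon^2}l.$$

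Thus (13) is again positive, and (a) holds.

For (b), note that $F_k\le\gamma_k(h_k-h_{N+1})$, $|G_k|\le2\gamma_k$ and $|z^\circ|=h_{N+1}a_{N+1}$. The left side of (b) is therefore at most $-\gamma_kh_{N+1}(1-2a_{N+1})\le-\Lambda_N/2$.

For (c), Lemma 1 and (10) give

$$\frac{F_k-F_{k+1}}{A_kt_k}\ge\frac{1/2-2\varepsilon}{(1+\varepsilon)(1+5\varepsilon)}\ge\frac12-5\varepsilon>\delta.\qquad ☐$$

We now name the finite pieces from which the example will be assembled.

**Definition 1.** A *string* with incoming vector $p_{-1}$ consists of points $x_0,\dots,x_{N+1}$, nonzero vectors $g_0,\dots,g_N$, and values $f_0,\dots,f_{N+1}$ with $f_{N+1}=0$. For $0\le k\le N$, these must satisfy (7) and

$$f_k-f_{k+1}>\delta\tau_k,\qquad \ell_k(x_j)<f_j\quad(j\ne k),\tag{14}$$

where $\ell_k(x)=f_k+g_k^T(x-x_k)$. The string *protects* a set $Y$ if $\sup_Y\ell_k<0$ for all $k$.

Points of $\mathbb C\times\mathbb R^q$ are written $(z,w)$. From now on, $Z$ is either a closed ball in $\mathbb R^q$, or $q=1$ and $Z=[-1,\infty)$.

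**Lemma 3.** *Let $w_0,w'\in Z$, with $w'>w_0$ if $Z=[-1,\infty)$. Let $\lambda>0$ and $0<\rho\le\lambda/40$. For every sufficiently large $N$ there is a string with $p_{-1}=0$ and $x_0=(\lambda,w_0)$ that has the following properties.*

*(a) All $g_k$ have the same $w$-component η, a positive multiple of $w_0-w'$. Moreover, $p_0=(\frac12,\frac\eta4)/A_0$, and $\eta\to0$ as $N\to\infty$.*

*(b) The points $x_1,\dots,x_{N+1}$ lie in $\{|z|\le8\rho\}\times[w_0,w']$, and the last has $w$-component $w'$.*

*(c) The $z$-components of $p_0,\dots,p_N$ are nonzero, and consecutive ones form acute angles.*

*(d) The string protects $\{z^*\}\times Z$ for some $|z^*|\le8\rho$. The $z$-component of $x_{N+1}$ differs from $z^*$ by a nonzero vector orthogonal to the $z$-component of $p_N$.*

**Proof of Lemma 3.** Set $t_0=2\lambda/\rho$ and

$$\eta=\frac{w_0-w'}{\rho\sum_{k=0}^Nt_kS_k}.$$

The function $w\mapsto(w_0-w')^T(w-w')$ is bounded above on $Z$. Hence Lemma 1(d) gives

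$$\|\eta\|^2S_N=O(N^{-2\varepsilon}),\qquad 0\le\sup_{w\in Z}\eta^T(w-w')=O(N^{-2\varepsilon})\Lambda_N.\tag{15}$$

In particular, (10) holds for large $N$. Define

$$p_k=\frac{(P_k,S_k\eta)}{A_k},\qquad\tau_k=\rho A_kt_k,\qquad g_0=(2,\eta),\qquad g_k=(G_k,\eta)\quad(k\ge1).$$

Then $p_0=g_0/\|g_0\|^2$. For $k\ge1$, (8) gives

$$g_k^Tp_{k-1}=0,\qquad g_k^Tp_k=1,\qquad p_k-p_{k-1}=\frac{k^{2\varepsilon}}{A_kA_{k-1}}\,g_k.$$

Together these imply $p_k-p_{k-1}=g_k/\|g_k\|^2$. So (7) holds if we define $x_{k+1}=x_k-\tau_kp_k$.

For $k\ge1$ we have $x_k=(\rho(z_k-z_1),w_k)$, where $w_k$ moves monotonically along the segment from $w_0$ to $w_{N+1}=w'$. Put $z^*=\rho(z^\circ-z_1)$. Since $|z_k|,|z^\circ|\le4$, we obtain (a), (b), (c) and the geometric assertions in (d).

Set $f_k=\rho F_k+\eta^T(w_k-w')$ for $k\ge1$, and $f_0=f_1+\frac34\tau_0$. The first inequality in (14) follows from Lemma 2(c), because $\eta^T(w_k-w_{k+1})\ge0$. For $j,k\ge1$, the second is Lemma 2(a), because the terms in η cancel. By Lemma 2(b) and (15), $\ell_1,\dots,\ell_N$ are at most $-\rho\Lambda_N/4$ on $\{z^*\}\times Z$ when $N$ is large.

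It remains to treat the index 0. For $k\ge1$ we have $\|g_k\|<3/2$, while $\|p_0\|\le1/2$. Thus

$$\ell_k(x_0)=\ell_k(x_1)+\tau_0g_k^Tp_0<f_1+\tfrac34\tau_0=f_0.$$

Also $F_1\le3$ and $\tau_0\ge2\lambda$. Uniformly for $|z|\le8\rho$ and $w\in Z$, it follows that

$$\ell_0(z,w)=\rho F_1-\tfrac14\tau_0+2\operatorname{Re}z+\eta^T(w-w')\le19\rho-\tfrac\lambda2+o(1).$$

The right side is negative for large $N$. This completes (14) and (d). ☐

## 3. Nonconvergence of the FR Method

In this section we join infinitely many strings. To prepare for the other methods, we first make nearby gradients orthogonal, at the cost of an arbitrarily small change in the path.

Let $m\ge1$. Choose vertices $\zeta_0,\dots,\zeta_m$ of a regular simplex in $\mathbb R^m$ such that

$$\|\zeta_r\|^2=m,\qquad\zeta_r^T\zeta_{r'}=-1\quad(r\ne r'),\qquad\textstyle\sum_r\zeta_r=0.$$

Given a string in $\mathbb C\times\mathbb R^q$, choose a unit complex number $\omega_0$. Put $\omega_k=\omega_{k-1}\exp(\mathrm i\angle(g_k,g_{k-1}))$, where the angle lies in $[0,\pi]$. Replace each $g_k$ by the block of $m+1$ vectors

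$$\hat g_{k,r}=(g_k,\ \|g_k\|\omega_k\zeta_r)\in\mathbb C\times\mathbb R^q\times\mathbb C^m,\qquad r=0,\dots,m.\tag{16}$$

Start at $(x_0,v)$, for any $v\in\mathbb C^m$, with incoming vector $(p_{-1},0)$. Generate vectors $\hat p_{k,r}$ and points by the two recursions in (7), using the following steps:

- for $r<m$, take $\tau=\kappa>0$ and let the value decrease by $\kappa/2$;
- for $r=m$, take $\tau=\tau_k$ and let the value decrease by $f_k-f_{k+1}$.

Normalize the last value to be zero. We call the result the *lift* of the string. For $m=0$, the lift is the string itself.

**Lemma 4.** *For small $\kappa>0$, the lift is a string in which any $m+1$ consecutive gradients are mutually orthogonal. Moreover, $\hat p_{k,m}=(p_k,0)$. As $\kappa\to0$, the points and values of block $k$ tend to $(x_k,v)$ and $f_k$.*

**Proof of Lemma 4.** By (16), for $r\ne r'$,

$$\hat g_{k,r}^T\hat g_{k,r'}=0,\qquad\hat g_{k,r}^T\hat g_{k-1,r'}=g_k^Tg_{k-1}-\|g_k\|\|g_{k-1}\|\langle\omega_k,\omega_{k-1}\rangle=0.$$

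The $m$ predecessors of $(k,r)$ are the pairs $(k,r')$ with $r'<r$ and $(k-1,r')$ with $r'>r$. This proves the orthogonality.

Since $\|\hat g_{k,r}\|^2=(m+1)\|g_k\|^2$ and $\sum\zeta_r=0$, block $k$ adds $(g_k/\|g_k\|^2,0)$ to the accumulated vector. Hence $\hat p_{k,m}=(p_k,0)$. Write $\hat p_{k,-1}=(p_{k-1},0)$. Then

$$\hat g_{k,r}^T\hat p_{k,r'}=\begin{cases}0,&-1\le r'<r,\\1,&r\le r'\le m,\end{cases}$$

so (7) holds. The first inequality in (14) is clear, because $\delta<1/2$.

Consider the affine function attached to $(k,r)$. It is constant on the earlier points of its block, where the prescribed values are larger. On each later step within the block it falls by κ, whereas the prescribed values fall by $\kappa/2$. Thus the second inequality in (14) holds within each block. All remaining inequalities are strict at $\kappa=0$, so they hold for small κ. ☐

We will use a stability observation. The inequalities (14) survive small perturbations of the data. So does protection of a set $\{z^*\}\times Z\times\{v\}$, also under small changes of $z^*$ and $v$. For a ball $Z$, this follows from compactness. For $Z=[-1,\infty)$, all our gradients have negative $w$-component, so each supremum is attained at $w=-1$.

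**Theorem 1.** *Let $0<\delta<1/2$, $m\ge0$, $q\ge1$ and $n=2m+q+2$. Let $\mu:(0,\infty)\to(0,\infty)$ satisfy $\mu(t)\to0$ as $t\to0$. There exist a convex $C^\infty$ function $f$ on $\mathbb R^n$, with Lipschitz gradient and $\min f=0$, and a point $x_0$, such that the FR method with exact line searches generates an infinite sequence with the following properties.*

*(i) Each line minimizer is unique and satisfies (4) for every $\sigma\in[\delta,1)$.*

*(ii) $g_k^Tg_j=0$ whenever $0<k-j\le m$.*

*(iii) $\mu(\|g_k\|)\|d_{k-1}\|\|y_{k-1}\|\le\|g_{k-1}\|^2$ for $k\ge1$.*

*(iv) $f(x_k)\to0$ and $g_k\to0$.*

*In addition, either one of the following may be prescribed.*

*(A) The level sets of $f$ are bounded, and the cluster set of $\{x_k\}$ is an isometric copy of a given nonempty compact connected set $K\subset\mathbb R^q$.*

*(B) $q=1$ and $\|x_k\|\to\infty$.*

The plan of prescribing nested sublevel sets and making the function successively flatter follows [19]. For smoothing we use the regularized maximum [22]:

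$$M_\theta(t_0,\dots,t_J)=\mathbb E\max_i(t_i+\theta\xi_i),$$

where the $\xi_i$ are independent with an even $C^\infty$ density supported in $[-1,1]$. This function is smooth, convex and nondecreasing in each argument. Its derivatives of each positive order are bounded. It is at least $\max_it_i$, and it equals $t_i$ when $t_i$ exceeds every other argument by at least $2\theta$.

**Proof of Theorem 1.** Write $x=(z,w,v)\in\mathbb C\times\mathbb R^q\times\mathbb C^m$.

In case (A), let $Z$ be a closed ball containing all points within distance 1 of $K$. Choose targets $c_0,c_1,\ldots\in K$ with $\|c_j-c_{j-1}\|\to0$ and with cluster set $K$. This is possible by visiting finer and finer finite nets, since any two points of $K$ can be joined by a chain in $K$ with arbitrarily short links. In case (B), take $Z=[-1,\infty)$ and $c_j=j$.

*Step 1: The induction hypothesis.* After stage $j$, finitely many iterates have been given values and gradients. They satisfy (7), (ii), (iii) and strict sufficient decrease. Their last step ends at a point $\bar x=(\bar z,\bar w,\bar v)$, with provisional value 0. The accumulated vector is $(\bar p,0)$, and $\|\bar w-c_j\|\le2^{-j}$. We maintain three further properties.

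**(H1)** There is a set $Y_j=\{z^*\}\times Z\times\{\bar v\}$ such that $\bar z-z^*$ is nonzero and orthogonal to the $z$-component of $\bar p$. That component is nonzero if $j\ge1$. An open set $U_j$ contains $\bar x$ and all points within some positive distance of $Y_j$.

**(H2)** There is a smooth convex function $\Phi_j(x,t)$, nondecreasing in $t$, whose derivatives of each positive order are bounded. It satisfies $\Phi_j(x,t)=t$ for $x\in U_j$ and $t\ge0$.

**(H3)** Each iterate $x_k$ that has been given a gradient has a fixed bounded neighborhood $V_k$ and a fixed number $\theta_k>0$ with the following property. For some $\bar t_j>0$,

$$\Phi_j(x,t)=f_k+g_k^T(x-x_k)+\theta_k\psi(x-x_k)\qquad(x\in V_k,\ 0\le t\le\bar t_j),$$

where $\psi(z,w,v)=\sqrt{1+|z|^2}-1$.

Start with $\bar x=(1,c_0,0)$, $\bar p=0$ and $z^*=0$. In case (A), take

$$\Phi_0(x,t)=M_1\big(\sqrt{1+\|x\|^2}-R,\ t\big),\qquad U_0=\big\{x:\sqrt{1+\|x\|^2}<R-2\big\},$$

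with $R$ large. In case (B), take $\Phi_0(x,t)=t$ and $U_0=\mathbb R^n$.

*Step 2: The next string.* Suppose stage $j-1$ is complete. Choose coordinates in the $z$-plane such that $z^*=0$ and $\bar z=\lambda>0$. Then $\bar p=(\mathrm ib,\bar p_w)$ with $b$ real, and $b\ne0$ if $j\ge2$.

Choose $\rho\le\lambda/40$ such that $10\rho\le2^{-j}$ and the $10\rho$-neighborhood of $Y_{j-1}$ lies in $U_{j-1}$. Apply Lemma 3 with $w_0=\bar w$ and $w'=c_j$.

We will multiply the values and gradients of this string by a small number χ. Before that scaling, its incoming vector must therefore be $\chi\bar p$. To arrange this for $j\ge2$, rotate the string in the $z$-plane about $z=\lambda$ through an angle φ. Choose φ so that the rotated vector $p_0$ satisfies $p_0^T\bar p=\chi\|\bar p\|^2$, that is,

$$\tfrac12b\sin\varphi+\tfrac14\eta^T\bar p_w=\chi A_0\|\bar p\|^2.\tag{17}$$

For small $(\eta,\chi)$, this equation has a continuous solution φ that vanishes at $(0,0)$. For $j=1$, take $\varphi=0$.

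Fix $N$ so large that, at $\chi=0$, the rotation moves every point of the string and of its protected set by less than ρ. Replace $g_0$ by $u/\|u\|^2$, where $u=p_0-\chi\bar p$. By (17), $u\perp\bar p$. Hence (7) holds with incoming vector $\chi\bar p$ and the same $p_0,\dots,p_N$. At $\chi=0$, the replacement changes nothing.

Now lift the string, starting at $\bar x$. If $j\ge2$, continue the recursion for $\omega_k$ from the last block of the preceding stage. The calculation in Lemma 4 then gives (ii) across the junction as well. Let $Y_j$ be the rotated protected set, placed at $v=\bar v$ and then translated in $(z,v)$ by the displacement that the lift causes in the end point. The orthogonality required in (H1) follows from Lemma 3(d).

Fix κ small for the data at $\chi=0$. All data depend continuously on χ. By Lemma 4 and the stability observation, the following hold for all sufficiently small $\chi\ge0$.

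- The lift is a string that protects $Y_j$, and $Y_j$ is a translate of $Y_{j-1}$ by less than $10\rho$.
- Every point after $\bar x$ lies within distance less than $10\rho$ of $\{0\}\times[\bar w,c_j]\times\{\bar v\}$. The last $w$-component is within $2^{-j}$ of $c_j$.
- Every step has a nonzero $z$-component.

The last assertion follows from Lemma 3(c). Indeed, the $z$-component of $\hat p_{k,r}$ is a convex combination of those of $p_{k-1}$ and $p_k$, with positive weight on the latter, and $p_{-1}=0$ at $\chi=0$.

*Step 3: Smoothing and scaling.* Relabel the data of the lift as $x_i,g_i,f_i$ for $0\le i\le J$, with end point $x_{J+1}$. Put $\phi_i(x)=\ell_i(x)+\theta\psi(x-x_i)$. Fix $\theta>0$ so small that, for all sufficiently small $\chi\ge0$ and all $i\le J$,

$$f_i>3\theta,\qquad\phi_i(x_l)<f_l-3\theta\quad(l\ne i),\qquad\sup_{Y_j}\phi_i<-3\theta.\tag{18}$$

For $\chi>0$, define

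$$\Psi(x,t)=M_\theta(\phi_0(x),\dots,\phi_J(x),t),\qquad\Phi_j(x,t)=\Phi_{j-1}\big(x,\chi\Psi(x,t/\chi)\big),$$

$$U_j=U_{j-1}\cap\{x:\phi_i(x)<-2\theta\text{ for all }i\},\qquad\bar t_j=\chi\theta.$$

Append the lift to the sequence, with its values, gradients and step parameters τ multiplied by χ. Its points are unchanged and its incoming vector becomes $(\bar p,0)$. Hence (7) holds for the extended sequence.

Properties (H1) and (H2) follow from (18), the properties of $M_\theta$, and the Lipschitz continuity of the $\phi_i$. Every new point lies in $U_{j-1}$. So (18) gives $\Phi_j(x,t)=\chi\phi_i(x)$ near $x_i$ for $0\le t\le\chi\theta$. This is (H3) at the new points.

Finally, choose χ so small that the following four requirements hold.

1. On the old neighborhoods $V_k$, we have $0\le\chi\Psi(x,t/\chi)\le\bar t_{j-1}$ for $0\le t\le\chi\theta$. This preserves (H3) at the old points.
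2. The last old step retains strict sufficient decrease when the value at its end changes from 0 to $\chi f_0$. Also, all new values and gradient norms are at most $2^{-j}$.
3. Property (iii) holds at the new indices. It is equivalent to $\mu(\|g_k\|)\|p_{k-1}\|\|y_{k-1}\|\le1$. As $\chi\to0$, the first factor tends to zero and the product of the other two stays bounded.
4. With $B_r(\Phi)=\sup_{x,t}\|D_x^r\Phi(x,t)\|$, we have $B_r(\Phi_j)\le B_r(\Phi_{j-1})+2^{-j}$ for $1\le r\le j$.

The fourth requirement can be met by the chain rule. Each $x$-derivative of positive order of $\chi\Psi(x,t/\chi)$ is $O(\chi)$ uniformly in $(x,t)$, and the derivatives of $\Phi_{j-1}$ are bounded. This completes the induction.

*Step 4: The limit.* The functions $\Phi_j(\cdot,0)$ are nonnegative, convex and nondecreasing in $j$. For $j\ge1$ they agree at the first iterate. By requirement 4, their derivatives of each positive order are bounded uniformly in $j$. By the Arzelà–Ascoli theorem, their limit $f$ is a convex $C^\infty$ function with Lipschitz gradient.

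By (H3), $f$ has the prescribed values and gradients at all iterates. By (7), $x_{k+1}$ is a stationary point of $f$ on the $k$th search line. That line has a nonzero $z$-component, so (H3) shows that $f$ is strictly convex along it near $x_{k+1}$. Hence $x_{k+1}$ is the unique line minimizer. The sequence is therefore the FR sequence, and (i)–(iv) hold.

The sets $Y_j$ converge to a translate $Y_\infty$ of $Y_0$. Since $Y_j\subset U_i$ for $j\ge i$, every $\Phi_i(\cdot,0)$ vanishes on $Y_\infty$. Thus $\min f=0$.

By Step 2, the $(z,v)$-components of the iterates converge. For $j\ge2$, the $w$-components in stage $j$ lie within $3\cdot2^{-j}$ of $[c_{j-1},c_j]$, and the last is within $2^{-j}$ of $c_j$. Their cluster set is $K$ in case (A), and they tend to infinity in case (B). In case (A), the level sets are bounded because $f\ge\Phi_0(\cdot,0)$. ☐

**Remark 1.** If $K$ has more than one point, "$C^\infty$" cannot be replaced by "real analytic" in case (A). A convex analytic function with two minimizers is constant on the line through them, so its level sets are unbounded.

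## 4. Extension to the PRP, HS, LS and Limited-Memory Methods

In this section, property (ii) is used to show that the other methods follow the same sequence.

**Definition 2.** A direction rule has *memory $m$* if $d_k$ is a function only of

$$x_j,\ g_j\quad(\max\{0,k-m\}\le j\le k),\qquad d_j\quad(\max\{0,k-m\}\le j<k).$$

In particular, it uses neither function values nor an iteration counter. The rule *reduces to linear conjugate gradients* if, with exact line searches, it generates the linear conjugate gradient directions on every strictly convex quadratic and from every starting point. If the rule does not use the earlier $d_j$, positive multiples of those directions are allowed.

**Theorem 2.** *Let $m\ge1$, and let $f$ and $x_0$ be as in Theorem 1. With exact line searches, each of the following generates the sequence of Theorem 1:*

*(a) the methods (3), and the PRP+, Hager–Zhang and MPRP methods;*

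*(b) the ZPRP method (5), (6), with μ replaced by $\mu(\|g_k\|)$;*

*(c) L-BFGS with between 1 and $m$ stored pairs, and any positive multiples of the identity as initial matrices;*

*(d) every rule of memory $m$ that reduces to linear conjugate gradients.*

*In particular, taking $q=1$ and $K=[0,1]$, none of these methods converges on a single convex $C^\infty$ function on $\mathbb R^{2m+3}$ with Lipschitz gradient and bounded level sets.*

**Proof of Theorem 2.** Line minimizers are unique. By induction, it suffices to compare directions along the FR sequence. There we have

$$g_k^Td_{k-1}=0,\qquad g_k^Ty_{k-1}=\|g_k\|^2,\qquad d_{k-1}^Ty_{k-1}=-d_{k-1}^Tg_{k-1}=\|g_{k-1}\|^2.$$

So all the parameters in (3) coincide and are positive. The Hager–Zhang correction and the third term in (5) are multiples of $g_k^Td_{k-1}$ and vanish. This proves (a). Theorem 1(iii) then gives (b).

For (c) and (d), note that (7) and Theorem 1(ii) imply

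$$g_j^Tp_i=0\qquad(j-m-1\le i<j).\tag{19}$$

Hence $g_k$ is orthogonal to every stored $s_i$, and the first loop of the L-BFGS two-loop recursion leaves $g_k$ unchanged. The second loop starts from a positive multiple of $g_k$. It applies the maps $r\mapsto r-s_i(y_i^Tr)/(y_i^Ts_i)$ in increasing order of $i$. Since $y_i^Tg_k=0$ for $k-m\le i\le k-2$, only the last map has any effect. The resulting search direction is a positive multiple of the HS direction. This proves (c).

For (d), fix $k$ and put $l=\max\{0,k-m-1\}$. Define

$$\tilde g_l=\frac{p_l}{\|p_l\|^2},\qquad\tilde g_j=g_j\quad(l<j\le k),\qquad\tilde g_{k+1}=0,\qquad\tilde y_j=\tilde g_{j+1}-\tilde g_j.$$

By (19) and Theorem 1(ii), the vectors $\tilde g_l,\dots,\tilde g_k$ are mutually orthogonal. Also $p_i=\sum_{j=l}^i\tilde g_j/\|\tilde g_j\|^2$ for $l\le i\le k$. It follows that, for $l\le i,j\le k$, the product $s_i^T\tilde y_j$ equals $\tau_i$ if $i=j$ and equals 0 otherwise.

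Let Π be the orthogonal projector onto the orthogonal complement of $\operatorname{span}\{\tilde g_l,\dots,\tilde g_k\}$. The matrix

$$H=\Pi+\sum_{j=l}^k\frac{\tilde y_j\tilde y_j^T}{\tau_j}$$

is positive definite and satisfies $Hs_j=\tilde y_j$. The quadratic with Hessian $H$ and gradient $\tilde g_l$ at $x_l$ therefore has gradient $\tilde g_j$ at $x_j$. Linear conjugate gradients, started at $x_l$, visit $x_l,\dots,x_k$ with directions $-\|\tilde g_j\|^2p_j$.

At $x_k$, the rule receives the same input for this quadratic as for $f$. It must therefore return the FR direction, or a positive multiple where Definition 2 allows one. ☐

**Remark 2.** Powell's restart test $|g_k^Tg_{k-1}|\ge0.2\|g_k\|^2$ from [21] is never triggered in Theorem 2. In contrast, $\|d_k\|/\|g_k\|$ is of order $\sqrt k$ at the $k$th vertex of a spiral. A constant μ in (6) would therefore become active along a sufficiently long spiral.

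## 5. Global Convergence for δ = 1/2

We now show that the restriction δ < 1/2 in Theorem 1 cannot be removed. The proof uses an auxiliary sequence that takes Polyak-type steps [23]. The passage from that sequence to the iterates adapts the argument used for Nesterov's method in [16,17].

**Theorem 3.** *Let $f$ be convex and continuously differentiable, and suppose it has a minimizer. Consider an infinite sequence (2) with $g_k\ne0$, whose steps satisfy (4) with $\delta\ge1/2$. Suppose that*

$$0\le\beta_k\le\beta_k^{FR},\qquad\beta_k\,g_k^Td_{k-1}=0\qquad(k\ge1).\tag{20}$$

*Then $\{x_k\}$ converges to a minimizer, and $\|x_k-x^*\|\le\|x_0-x^*\|$ for every minimizer $x^*$. In particular, this applies to the FR method whenever its exact steps satisfy (4) with $\delta=1/2$.*

**Proof of Theorem 3.** Put $p_k=-d_k/\|g_k\|^2$, $\tau_k=\alpha_k\|g_k\|^2$ and $\lambda_k=\beta_k/\beta_k^{FR}\in[0,1]$, with $\lambda_0=0$ and $p_{-1}=0$. Then

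$$p_k=\lambda_kp_{k-1}+\frac{g_k}{\|g_k\|^2},\qquad g_k^Tp_k=1,\qquad\tau_k\le2\big(f(x_k)-f(x_{k+1})\big).$$

Let $f_\infty=\lim f(x_k)$, and define

$$E_k=\sum_{j\ge k}\tau_j\prod_{i=k+1}^j\lambda_i,\qquad u_k=x_k-E_k\lambda_kp_{k-1}.$$

We have $E_k=\tau_k+\lambda_{k+1}E_{k+1}$ and $0<E_k\le2(f(x_k)-f_\infty)$. Hence

$$u_{k+1}=x_k-E_kp_k=u_k-\frac{E_k}{\|g_k\|^2}g_k.$$

By (20), $g_k^Tu_k=g_k^Tx_k$. So for every $x^*$ with $f(x^*)\le f_\infty$, convexity gives

$$\|u_{k+1}-x^*\|^2=\|u_k-x^*\|^2-\frac{E_k}{\|g_k\|^2}\big(2g_k^T(x_k-x^*)-E_k\big)\le\|u_k-x^*\|^2.\tag{21}$$

Moreover,

$$x_{k+1}=(1-\nu_k)x_k+\nu_ku_{k+1},\qquad\nu_k=\tau_k/E_k\in(0,1].\tag{22}$$

Since $u_0=x_0$, (21) and (22) give the asserted distance bound.

Let $a$ and $b$ be cluster points of $\{x_k\}$. Both have value $f_\infty$. By (21), $\|u_k-a\|^2-\|u_k-b\|^2$ converges, so $(a-b)^Tu_k$ converges. For each $l$,

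$$\prod_{i=l}^{k-1}(1-\nu_i)\le E_k/E_l\to0.$$

Hence (22) shows that $(a-b)^Tx_k$ converges as well. Thus $(a-b)^Ta=(a-b)^Tb$, so $a=b$. The sequence therefore converges to a point $\bar x$.

Suppose that $\bar g=\nabla f(\bar x)\ne0$. The second Wolfe condition gives $g_{k+1}^Tp_k\le\sigma$, whereas $g_k^Tp_k=1$. Since $g_{k+1}-g_k\to0$, it follows that $\|p_k\|\to\infty$.

Choose $l$ so that every $g_j$ with $j\ge l$ makes an angle at most $\pi/6$ with $\bar g$. For $k\ge l$, the vector $p_k$ is a nonnegative combination of these gradients plus a vector of norm at most $\|p_{l-1}\|$. Therefore $g_{k+1}^Tp_k\to\infty$, a contradiction. So $\bar x$ is a minimizer. ☐

The hypotheses of Theorem 3 can be enforced without losing finite termination on quadratics.

**Algorithm 1** A Convergent Hybrid PRP Method

- **Step 0:** Choose $x_0$, and put $d_0=-g_0$ and $k=0$.
- **Step 1:** Terminate if $g_k=0$.
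- **Step 2:** With $\phi(\alpha)=f(x_k+\alpha d_k)$, let $\alpha_k$ be the smallest $\alpha>0$ at which $\phi'(\alpha)=0$ or $\phi(\alpha)=\phi(0)+\frac12\alpha\phi'(0)$. Put $x_{k+1}=x_k+\alpha_kd_k$.
- **Step 3:** If $\phi'(\alpha_k)=0$, take $\beta_{k+1}=\max\{0,\min\{\beta_{k+1}^{PRP},\beta_{k+1}^{FR}\}\}$. Otherwise take $\beta_{k+1}=0$.
- **Step 4:** Form $d_{k+1}$ by (2), increase $k$ by one, and return to Step 1.

**Corollary 1.** *On every continuously differentiable convex function with a minimizer, Algorithm 1 terminates at, or converges to, a minimizer. On strictly convex quadratics it coincides with linear conjugate gradients.*

**Proof of Corollary 1.** Step 3 ensures (20), so $\phi'(0)=-\|g_k\|^2<0$. The steplength exists because φ is bounded below. By its minimality and by convexity, (4) holds with $\delta=\sigma=1/2$. Hence Theorem 3 applies. On a strictly convex quadratic, both events in Step 2 occur at the line minimizer, and $\beta_k^{PRP}=\beta_k^{FR}$. ☐

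## 6. Conclusions

In this paper, we showed that convexity, infinite differentiability, bounded level sets and exact line searches satisfying the Wolfe conditions with δ < 1/2 do not ensure convergence of conjugate gradient or L-BFGS iterates. The obstruction is common to all rules of finite memory, in the sense of Definition 2, that reduce to linear conjugate gradients. For the FR method the threshold δ = 1/2 is sharp, and at that value a restart rule combines convergence with finite termination on quadratics.

The examples concern asymptotic behavior. Their gradients tend to zero, so the usual stopping tests are eventually met. We have not determined the smallest dimensions in which the failure occurs, or whether the unmodified PRP method converges when δ = 1/2.
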